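\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{How Often to Advertise: The Worst-Case Loss of Campaigns with Few Peaks in SIR Information Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A campaign with a deadline can be modeled as a controlled Susceptible-Infected-Recovered (SIR) epidemic whose spreading rate follows public interest. Kandhway and Kuri studied such a model, with direct recruitment, word-of-mouth incentives and quadratic costs, and compared optimal and simple campaigns numerically. We ask how large the gap can be. Let $\Lambda$ bound the time integral of the spreading rate under maximal incentives. If word-of-mouth is the only control, the worst-case loss of the best campaign with at most $k$ peaks, as a fraction of the population, is $\max\{1-16k^2/\Lambda,0\}+o(1)$ as $\Lambda\to\infty$. A large loss does not require fluctuating interest. For either control, or both, we construct instances with a bounded nondecreasing spreading rate in which the optimal campaign reaches almost everyone at almost no cost, while every campaign with fewer than a small constant times $\sqrt\Lambda$ peaks reaches almost no one. For a single control and a nondecreasing rate, the order $\sqrt\Lambda$ is best possible. For direct recruitment with a fluctuating rate, order $\Lambda$ peaks can be necessary. The hard instances are specially designed, with small seeds and weak controls.
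\end{abstract}

\end{frontmatter}

\section{Introduction}

Campaign managers prefer simple schedules, such as steady spending, a launch that tapers off, or a few bursts. Optimal control offers a better schedule, but one that is harder to compute and to carry out. It is therefore useful to know how much a simple schedule can lose.

We study this question in the SIR campaign model of Kandhway and Kuri \cite{kk}. Its distinctive feature is a spreading rate that changes with public interest, for instance by rising as an election approaches. The campaigner can recruit spreaders directly and can pay spreaders to talk more. In \cite{kk} the optimal control is compared numerically with constant and heuristic controls for constant spreading rates, and its shape is computed for three time varying rates.

We show that under rising interest no fixed number of bursts is safe. Rising interest and the depletion of susceptibles together produce repeated waves of spreading. Recruitment at one phase of a wave increases the final audience, and recruitment at the opposite phase reduces it. A good campaign has to keep time with these waves.

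\textbf{\emph{Related Work:}} Structural results in epidemic control usually say that the optimum is simple. For SI information epidemics, \cite{kk2} gives conditions under which the optimal controls are nonincreasing. A single switch is optimal in the SIR intervention problem of \cite{ketcheson} when intervention is free. The same holds for time-optimal vaccination under the sign conditions of \cite{park}, which also has numerical examples where one interruption helps. For linear consensus dynamics, \cite{eshghi} bounds the number of advertising waves in terms of the number of agents. Our model has two state variables, yet the number of waves needed is unbounded.

Advertising in pulses has a long history in marketing science; see \cite{feinberg}. The closest work is that of Feichtinger and Novak \cite{feichtinger}, who obtain periodic advertising from a Hopf bifurcation in a word-of-mouth model with repeat purchases. In our model nobody becomes susceptible again, and the lower bounds apply to all near-optimal campaigns as well as to optimal ones. Chikina and Pegden \cite{chikina} show that more transmission can give a smaller SIR outbreak when the rate may increase, and that this cannot happen if the smaller rate is nonincreasing. Our examples repeat this reversal many times. We know of no earlier worst-case bound on the loss of simple schedules in the model of \cite{kk}.

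The tools are classical. We adapt the proof of Lyapunov's inequality \cite{hartman} and use the stability theory of Hill's equation \cite{magnus}, including the fact that concentrated potentials make Lyapunov's constant sharp. The device of prescribing an epidemic curve and solving for the spreading rate appears in \cite{pollicott}. The $\sech^2$ epidemic wave goes back to \cite{km}, and subharmonic resonance is well known in seasonal epidemics with births \cite{schwartz}.

\textbf{\emph{Our contributions are as follows.}} Here $\Lambda$ bounds the time integral of the spreading rate under maximal incentives, and $x_+=\max\{x,0\}$.
\begin{enumerate}[(i)]
\item With word-of-mouth control alone, the worst-case loss of the best campaign with at most $k$ peaks is $(1-16k^2/\Lambda)_++o(1)$ (Theorem \ref{thm:main}).
\item For nondecreasing spreading rates, the worst-case loss is at least $(1-32k^2/\Lambda)_+-o(1)$ with either control or both. With a single control it is at most $(1-9k^2/\Lambda)_++o(1)$ (Theorem \ref{thm:main}).
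\item With both controls and any spreading rate, an optimal campaign has at most $(1/3+o(1))\sqrt\Lambda$ separate periods of activity, and it can have $(1/4-o(1))\sqrt\Lambda$. With word-of-mouth alone the constant $1/4$ is exact (Theorem \ref{thm:main}).
\item With direct recruitment alone and a fluctuating rate, a number of peaks linear in $\Lambda$ can be necessary (Theorem \ref{thm:linear}).
\end{enumerate}

Section \ref{sec:model} states the problem. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, Section \ref{sec:results} combines them, and Section \ref{sec:conclusion} concludes. Two technical proofs are in the appendices.

\section{System Model and Problem Formulation}
\label{sec:model}

Let $s,i,r$ be the susceptible, infected and recovered fractions, and put $n=s+i=1-r$. A \emph{campaign} is a pair of measurable functions on $[0,T]$: the direct control $u_1$, with values in $[0,u_{1max}]$, and the word-of-mouth control $u_2$, with values in $[0,u_{2max}]$. Write $B(t)=\beta(t)+u_2(t)$. The problem posed in \cite[Section 3]{kk} is
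\begin{align}
\min\ J&=-1+s(T)+\int_0^T\big(bu_1^2+cu_2^2\big)\,dt \label{eq:problem}\\
\text{subject to}\quad \dot s&=-Bsi-u_1s,\qquad \dot i=Bsi+u_1s-\gamma i,\qquad i(0)=i_0,\quad s(0)=1-i_0.\nonumber
\end{align}
An \emph{instance} consists of $T,\gamma,b,c>0$, a seed $i_0\in(0,1)$, a bounded measurable spreading rate $\beta\ge0$, and bounds $u_{1max},u_{2max}\ge0$ that are not both zero. Control $j$ is \emph{available} if $u_{jmax}>0$. The \emph{reach} of a campaign is $1-s(T)$. Both $s$ and $i$ stay positive. An optimal campaign exists, because the controls are bounded, the dynamics are affine in them and the running cost is convex \cite{kk,cesari}.

The \emph{contact number} of an instance is $\int_0^T(\beta(t)+u_{2max})\,dt$. It does not depend on the unit of time. Throughout, $\Lambda\ge1$ is an upper bound on it.

\begin{definition}
A function is \emph{unimodal} on an interval if it is first nondecreasing and then nonincreasing, where either part may be empty. It has \emph{at most $k$ peaks} if $[0,T]$ splits into at most $k$ intervals on which it is unimodal. In a \emph{$k$-peak campaign} both controls have at most $k$ peaks. The \emph{loss} of an instance is
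\[
\mathcal L_k=\inf\{J(u):u\text{ is a $k$-peak campaign}\}-\min J\ \in[0,1].
\]
\end{definition}

Constant and monotone controls have one peak, and step functions with $2k$ pieces have at most $k$. The $k$-peak campaign may be chosen with full knowledge of the instance.

\section{Analysis of the Controlled SIR Epidemic: Upper Bounds}
\label{sec:upper}

\subsection{Optimality Conditions}

Fix an optimal campaign. We apply Pontryagin's Maximum Principle \cite{cesari} to the maximization of $-J$. The terminal state is free, so the principle holds in normal form.

\noindent\emph{Hamiltonian:}
\[
H=-bu_1^2-cu_2^2+p\,(Bi+u_1)-\gamma i\lambda_i,\qquad\text{where } p=s(\lambda_i-\lambda_s).
\]
\emph{Adjoint equations and transversality:}
\begin{equation}
\dot\lambda_s=-(Bi+u_1)p/s,\qquad \dot\lambda_i=\gamma\lambda_i-Bp,\qquad \lambda_s(T)=-1,\quad\lambda_i(T)=0.\label{eq:adjoint}
\end{equation}
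\emph{Maximizing condition:}\footnote{Section 5.2 of the arXiv version of \cite{kk} has the factor $1-2s-r$ in the formula for $u_2$, where differentiation gives $1-s-r=i$. The $u_2$ term in its equation for $\lambda_r$ also has the opposite sign to the one obtained by differentiation. We therefore derive the conditions again.} after a change on a null set,
\begin{equation}
u_1=\min\Big\{\frac{p_+}{2b},u_{1max}\Big\},\qquad u_2=\min\Big\{\frac{ip_+}{2c},u_{2max}\Big\}.\label{eq:controls}
\end{equation}
Thus every available control is active exactly when $p>0$. We call the connected components of $\{p>0\}$ \emph{flights}, and the gaps between consecutive flights \emph{pauses}. Differentiation gives
\begin{equation}
\dot p=s(\gamma\lambda_i-Bp),\qquad \frac{d}{dt}(ip)=\gamma si\lambda_s+u_1sp.\label{eq:p}
\end{equation}
Put $y=-(s\lambda_s+i\lambda_i)$ and $V=ip/n$. Using $sy+ip=-sn\lambda_s$ and $\dot n=-\gamma i$, we obtain
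\begin{equation}
\dot y=BnV,\qquad \dot V=-ay+\frac{u_1s}{i}V,\qquad\text{where } a=\frac{\gamma si}{n^2}.\label{eq:osc}
\end{equation}
The function $V$ has the sign of $p$. Since $V(T)>0$, the solution $(y,V)$ of this linear system never vanishes. At a zero of $V$ we therefore have $\dot V=-ay\ne0$. So $V$ has finitely many zeros and changes sign at each interior one.

\subsection{Number of Flights}

\begin{lem}\label{lem:lyap}
Let $t'<t''$ be consecutive zeros of $V$, and put $A=\int_{t'}^{t''}a\,dt$ and $K=\int_{t'}^{t''}Bn\,dt$. Then $AK\ge1$. If $u_1=0$ on $[t',t'']$, then $AK\ge4$ and $n(t')>2/\Lambda$.
\end{lem}
\begin{proof}
After changing the sign of $(y,V)$ if necessary, $V>0$ on $(t',t'')$. Then $y$ is nondecreasing and $y(t')<0<y(t'')$. Let $V$ attain its maximum $V^*$ at $t^*$, and let $A_1,A_2$ be the integrals of $a$ over $[t',t^*]$ and $[t^*,t'']$. By (\ref{eq:osc}) and $u_1\ge0$,
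\[
y(t'')-y(t')\le KV^*,\qquad V^*\le A_2\,y(t'').
\]
Hence $AK\ge1$. If $u_1=0$, we also have $V^*\le-A_1y(t')$, so $K\ge1/A_1+1/A_2\ge4/A$. In that case $\frac{d}{dt}(s/n)=a-Bsi/n$, and $si\le n^2/4$ gives $A\le1+K/4$. Thus $K(1+K/4)\ge4$, which forces $K>2$. Finally, $K\le n(t')\Lambda$.
\end{proof}

\begin{thm}\label{thm:flights}
Let $\kappa=4$ if $u_{1max}=0$, and $\kappa=3$ otherwise. If an optimal campaign has more than $k\ge1$ flights and its $k$th flight ends at $t_k$, then
\begin{equation}
\kappa(k-1)\le\sqrt{\Lambda\,r(t_k)}+\tfrac12\ln\Lambda.\label{eq:count}
\end{equation}
In particular, it has at most $2+(\sqrt\Lambda+\frac12\ln\Lambda)/\kappa$ flights.
\end{thm}
\begin{proof}
The interval $[t_1,t_k]$ consists of $k-1$ pauses and $k-1$ flights. Let $[t',t'']$ be one of them, and put $x=\ln(n(t')/n(t''))$. Since $s\le n$, we have $A\le x$. Also $K\le n(t')\int_{t'}^{t''}B\,dt$ and
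\[
r(t'')-r(t')=n(t')(1-e^{-x})\ge n(t')\,xe^{-x/2}.
\]
Let $\kappa'=2$ if $u_1=0$ on this interval, and $\kappa'=1$ otherwise. Lemma \ref{lem:lyap} gives
\[
\Big(\big(r(t'')-r(t')\big)\int_{t'}^{t''}B\,dt\Big)^{1/2}\ge\kappa'e^{-x/4}\ge\kappa'-x/2 .
\]
Sum over the intervals. By Cauchy--Schwarz, the left sides add up to at most $\sqrt{\Lambda r(t_k)}$. The numbers $\kappa'$ add up to at least $\kappa(k-1)$. A pause begins at $t_k$, so $n(t_k)>2/\Lambda$ and the numbers $x$ add up to at most $\ln\Lambda$. This proves (\ref{eq:count}). For the last claim, let $k$ be one less than the number of flights.
\end{proof}

\subsection{Loss of Campaigns with Few Peaks}

By (\ref{eq:count}), an optimal campaign that has completed many flights has already reached many people. This limits the harm of stopping it early.

\begin{thm}\label{thm:upper}
Suppose that either $u_{1max}=0$, or $u_{2max}=0$ and $\beta$ is nondecreasing. Then the optimal control is unimodal on each flight. With $\kappa$ as in Theorem \ref{thm:flights}, for every $k\ge1$,
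\[
\mathcal L_k\le\Big(1-\frac{\kappa^2k^2}{\Lambda}\Big)_++\frac{8+\ln\Lambda}{\sqrt\Lambda}.
\]
\end{thm}
\begin{proof}
Let $u_{1max}=0$. By (\ref{eq:p}), the derivative of $ip$ has the sign of $\lambda_s$, which is nonincreasing on a flight by (\ref{eq:adjoint}). So $ip$ is unimodal there, and by (\ref{eq:controls}) so is $u_2$.

In the other case put $g=\gamma\lambda_i-\beta p$, so that $\dot\lambda_i=g$ and $\dot p=sg$. This function has bounded variation, and $dg=(\gamma-\beta s)g\,dt-p\,d\beta$. Hence $g(t)\exp\int_0^t(\beta s-\gamma)$ is nonincreasing on a flight, and $p$ and $u_1$ are unimodal there.

If there are at most $k$ flights, it follows that $\mathcal L_k=0$. Otherwise set the control to zero after $t_k$. The resulting $k$-peak campaign costs no more than the optimal one, and its reach is at least $r(t_k)$. By (\ref{eq:count}),
\[
\mathcal L_k\le1-r(t_k)\le1-\frac1\Lambda\big(\kappa k-\kappa-\tfrac12\ln\Lambda\big)_+^2 .
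\]
The claim follows because $x\mapsto(1-x_+^2)_+$ is $2$-Lipschitz.
\end{proof}

\section{Analysis of the Controlled SIR Epidemic: Lower Bounds}
\label{sec:lower}

The main construction has three parts. During a long train of small waves, the effect of the control changes sign once per wave, up to a small error. A short train of unstable waves then magnifies the accumulated effect. A final surge of interest turns the magnified effect into success or failure. We describe the surge first.

\subsection{A Final Surge of Interest}

\begin{lem}\label{lem:surge}
Let $0<\nu\le1$ and $0<\eta<1/2$, and put $R=16\gamma/(\nu\eta)^2$ and $\Xi_0=1+\ln(1/\eta)$. Let $\beta=R$ on $[T_0,T]$. Consider a campaign with $n(T_0)\ge3\nu/4$, $i(T_0)\le s(T_0)$ and $\int_{T_0}^T(u_2+u_1/i(T_0))\,dt\le1/2$. Put
\[
\Xi=\ln\frac{i(T_0)}{s(T_0)}+\big(Rn(T_0)-\gamma\big)(T-T_0).
\]
If $\Xi\ge\Xi_0$, then $s(T)\le\eta$. If $\Xi\le-\Xi_0$, then $s(T)\ge n(T_0)-2\eta$.
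\end{lem}
\begin{proof}
Put $\chi=i/s$. Let $\tau\le T$ be the largest time such that $\chi\le1/\eta$ and $n\ge\nu/2$ on $[T_0,\tau]$. On this interval $s=n/(1+\chi)\ge\nu\eta/4>\gamma/R$, so $i$ is increasing. Moreover,
\begin{equation}
\frac{d}{dt}\ln\chi=(R+u_2+u_1/i)\,n-\gamma\ \ge\ R\nu/4 .\label{eq:chi}
\end{equation}
Hence $\int_{T_0}^t\chi\le4\chi(t)/(R\nu)$. Since $-\dot n=\gamma i\le\gamma\chi$, we get
\[
n(T_0)-n(t)\le\nu\eta^2\chi(t)/4\le\nu\eta/4,\qquad R\int_{T_0}^\tau\big(n(T_0)-n(t)\big)dt\le\eta .
\]
The first bound gives $n(\tau)>\nu/2$, so $\tau=T$ or $\chi(\tau)=1/\eta$. The second, with (\ref{eq:chi}), gives
\[
\big|\ln\chi(\tau)-\ln\chi(T_0)-(Rn(T_0)-\gamma)(\tau-T_0)\big|\le1/2 .
\]
If $\Xi\ge\Xi_0$, this excludes $\tau=T$, so $s(T)\le s(\tau)=\eta\,i(\tau)\le\eta$. If $\Xi\le-\Xi_0$, it gives $\chi(\tau)<\eta$. Then $\tau=T$ and $s(T)=n(T)-i(T)\ge n(T_0)-2\eta$.
\end{proof}

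\subsection{Wave Shapes}

Primes on functions denote derivatives in a rescaled time $\sigma$. A \emph{shape} is a positive, continuous, piecewise smooth function $f(\sigma)$. It is \emph{rising} if $(\ln f)'$ jumps only upward and $f+(\ln f)''$ is at least a fixed positive multiple of $f$ between the jumps. Rising shapes will give nondecreasing spreading rates.

For a shape of period $P$, the \emph{period matrix} maps $(q,q')(0)$ to $(q,q')(P)$ along solutions of $q''+fq=0$. Its determinant is $1$. The next lemma is proved in \ref{app:shapes}.

\begin{lem}\label{lem:shapes}
There is an $\alpha>2$ with the following properties.
\begin{enumerate}[(a)]
\item The shapes $f_2(\sigma)=\alpha\sech^2(\dist(\sigma,4\mathbb Z))$ and $f_3(\sigma)=\alpha\sech^2\sigma$ are rising. The period matrix $M_2$ of $f_2$ has an eigenvalue $-\rho<-1$. Let $\Pi$ be its spectral projection, and let $\ell$ be the linear functional that maps $(q,q')(0)$ to $\lim_{\sigma\to\infty}q'(\sigma)$ along solutions of $q''+f_3q=0$. Then $\ell\Pi\ne0$.
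\item For every $C>16$ there is a shape $f_1$ of some period $P$, with $f_1(0)=\alpha$ and $f_1'(0)=0$, whose period matrix has trace $2\cos\vartheta$ with $0<\vartheta<\pi$, and for which
\[
C_1:=4PI(\pi/\vartheta)^2<C,\qquad\text{where } I=\int_0^Pf_1\,d\sigma .
\]
If $C>32$, then $f_1$ can be taken to be rising.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:rot}
Fix $f_1$ as in Lemma \ref{lem:shapes}(b). Let $\eps\to0$, let $m=O(1/\eps)$ be an integer, and consider
\[
Z'=\left[\begin{pmatrix}0&1\\-f_1&0\end{pmatrix}+E(\sigma)\right]Z\quad\text{on }[0,mP],\qquad \sup\|E\|=O(\eps).
\]
The transition matrix between any two points has norm $O(1)$. The second component of every nonzero solution changes sign at least $m\vartheta/\pi-O(1)$ times.
\end{lem}
\begin{proof}
Choose linear coordinates in which the period matrix of $f_1$ is the rotation by $\vartheta$. Each period of the perturbed system multiplies lengths by $1+O(\eps)$, which gives the first claim. It also advances the polar angle by $\vartheta+O(\eps)\in(0,\pi)$. So the vectors $Z(jP)$ turn through a total angle $m\vartheta+O(1)$ in steps smaller than $\pi$. A fixed nonzero linear functional has alternating signs on successive open half-turns, and no step can skip one of them.
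\end{proof}

\subsection{The Square-Root Lower Bound}

\begin{thm}\label{thm:lower}
Fix $\gamma,b,c>0$, $\theta,\eta\in(0,1)$, $C>16$ and a nonempty set of available controls. For every sufficiently large $\Lambda$ there is an instance with these data and contact number at most $\Lambda$ such that:
\begin{enumerate}[(i)]
\item $\min J\le-1+\eta$;
\item a campaign has reach at most $\theta+\eta$ if, for some available control $j$, the set $\{t:u_j(t)>u_{jmax}/2\}$ is a union of at most $\sqrt{\theta\Lambda/C}$ intervals;
\item every optimal campaign has at least $\sqrt{\theta\Lambda/C}$ flights;
\item $\gamma/2\le\beta\le144\gamma/((1-\theta)\eta)^2$, and $\beta$ is nondecreasing if $C>32$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $f_1$ from Lemma \ref{lem:shapes}, rising if $C>32$. Fix $C_2$ with $C_1<C_2<C$, and put $\nu=1-\theta$. Two constants $\delta\in(0,1)$ and $D\ge1$ are chosen in Step 4. Constants in $O(\cdot)$ do not depend on $\Lambda,\delta,D$ or the campaign, while those in $O_D(\cdot)$ may depend on $\delta$ and $D$. The symbol $o(1)$ refers to $\Lambda\to\infty$ with $\delta,D$ fixed, uniformly over campaigns.

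\emph{Step 1: the uncontrolled epidemic.} Define $\eps>0$ by $\theta P/(I\eps^2)=(C_1/C_2)\Lambda$. Let $m_1=\lfloor\theta/(\eps I)\rfloor$, so that
\begin{equation}
m_1\vartheta/\pi=2\sqrt{\theta\Lambda/C_2}+O(1).\label{eq:m1}
\end{equation}
Let $m_2$ be the least even integer with $\rho^{m_2}\ge\eps^{-2}$. Put $S_1=m_1P$, $S_2=S_1+4m_2$ and $S_3=S_2+D$. Let $f(\sigma)$ equal $f_1(\sigma)$ on $[0,S_1]$, $f_2(\sigma-S_1)$ on $[S_1,S_2]$, and $f_3(\sigma-S_2)$ on $[S_2,S_3]$. At both junctions $f=\alpha$ and $f'=0$. Define
\begin{equation}
\bar s(\sigma)=\frac{1+\sqrt{1-4\alpha\eps^2}}2-\eps\int_0^\sigma f,\qquad \bar i=\frac{\eps^2f}{\bar s},\qquad \frac\gamma\beta=\bar s-\eps(\ln f)'-\frac{\eps^2f}{\bar s}.\label{eq:design}
\end{equation}
Then $\bar s(0)+\bar i(0)=1$, $\bar s(S_3)=\nu+o(1)$ and $\gamma/\beta=\bar s+O(\eps)$. Define real time by $dt=d\sigma/(\eps\beta)$, and let $T_0$ correspond to $S_3$. Substitution shows that $(\bar s,\bar i)$ is the uncontrolled solution with seed $i_0=\bar i(0)$.

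If $f_1$ is rising, then $\gamma/\beta$ jumps only downward. Between jumps its derivative is $-\eps\,(f+(\ln f)''+O(\eps f))<0$. So in that case $\beta$ is increasing on $[0,T_0]$.

\emph{Step 2: the response to a campaign.} Put $h=\delta\eps\rho^{-m_2}\le\eps^3$. Let $\xi_j=1$ if control $j$ is to be available, and $\xi_j=0$ otherwise. Set $u_{1max}=\xi_1\eps^3h$ and $u_{2max}=\xi_2\eps h$, and write $u_j=u_{jmax}v_j$ with $0\le v_j\le1$. In the variables $i=\bar ie^q$ and $s=\bar s+\eps x$, the controlled equations are exactly
\begin{equation}
q'=x+\omega,\qquad x'=-f(e^q-1)-\frac{\eps f}{\bar s}e^q(x+\omega),\qquad \omega=\frac{hs}{\beta}\Big(\xi_1v_1\frac{\bar se^{-q}}f+\xi_2v_2\Big),\label{eq:dev}
\end{equation}
with $q(0)=x(0)=0$. Let $\Phi$ be the transition matrix of the linear system with coefficient matrix $\mathcal A$, and define $G,\widetilde G,w$ and the \emph{score} $W$ of the campaign, by
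\[
\mathcal A=\begin{pmatrix}0&1\\-f&-\eps f/\bar s\end{pmatrix},\qquad \big(G(\sigma),\widetilde G(\sigma)\big)=\ell\Pi\,\Phi(S_1,\sigma),
\]
\[
w=\frac{\bar s}\beta\Big(\xi_1v_1\frac{\bar s}f+\xi_2v_2\Big),\qquad W=\eps\int_0^{S_1}Gw\,d\sigma .
\]
Lemma \ref{lem:rot} gives $W=O(1)$. We prove in \ref{app:response} that, for all sufficiently small $\delta$, every campaign satisfies
\begin{equation}
|q|+|x|=O(\eps^2)\ \text{ on }[0,S_1],\qquad x(S_3)=O_D(1),\qquad q(S_3)=D\delta\big[W+O(\delta+1/D)\big]+o(1).\label{eq:response}
\end{equation}

\emph{Step 3: simple campaigns have a low score.} The score attains its maximum $W^*$ when $v_1$ and $v_2$ equal the indicator of $\{G>0\}$. We have $G'=f\widetilde G$ and $\widetilde G'=-G+\eps f\widetilde G/\bar s$. So Lemma \ref{lem:rot} applies to $(-\widetilde G,G)$, whose value at $S_1$ is a fixed nonzero vector. Its length is therefore bounded above and below by positive constants. By (\ref{eq:m1}), $G$ has at least $2\sqrt{\theta\Lambda/C_2}-O(1)$ zeros in $[0,S_1]$.

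At each zero $|G'|$ is bounded below, and $G'$ is Lipschitz uniformly in $\eps$. Hence there are constants $c_1,d>0$ such that $|G'|\ge c_1$ within distance $2d$ of any zero. The windows of radius $d$ around the zeros are disjoint, and all but at most two of them lie in $[0,S_1]$.

Suppose that control $j$ is available and that $\{v_j>1/2\}$ is a union of $k\le\sqrt{\theta\Lambda/C}$ intervals. At most $2k$ windows contain an endpoint of these intervals. Every other window lies inside this set or outside it, so $|v_j-\mathbf 1_{\{G>0\}}|\ge1/2$ on one of its halves. The coefficient of $v_j$ in $w$ is at least a constant $c_2>0$ on $[0,S_1]$, and the other control contributes nonnegatively to $W^*-W$. Thus
\begin{equation}
W^*-W\ \ge\ c_2\eps\int_0^{S_1}|G|\,\big|v_j-\mathbf 1_{\{G>0\}}\big|\,d\sigma\ \ge\ \frac{c_1c_2d^2}4\,\eps\Big(2\sqrt{\theta\Lambda/C_2}-2k-O(1)\Big)\ \ge\ c_0\label{eq:gap}
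\end{equation}
for large $\Lambda$ and a constant $c_0>0$. The last step uses $C_2<C$ and the fact that $\eps\sqrt\Lambda$ is constant. The constant $c_0$ does not depend on $\delta$ or $D$.

\emph{Step 4: the deadline.} Take $R$ and $\Xi_0$ from Lemma \ref{lem:surge}, with $\eta/3$ in place of $\eta$. Choose $\delta$ small and then $D$ large, so that the term $O(\delta+1/D)$ in (\ref{eq:response}) is at most $c_0/8$ in absolute value and $D\delta c_0/4\ge\Xi_0$. Put $\beta=R$ after $T_0$, and define $T$ by
\[
\ln\frac{\bar i(S_3)}{\bar s(S_3)}+\big(R\bar s(S_3)-\gamma\big)(T-T_0)=-D\delta\,(W^*-c_0/2).
\]
The logarithm equals $2\ln\eps+O_D(1)$. So $T-T_0$ is positive and of order $\ln(1/\eps)$, and $T=O_D(\eps^{-2})$. Statement (iv) now holds. The contact number is
\[
S_3/\eps+R(T-T_0)+u_{2max}T=(1+o(1))\,\theta P/(I\eps^2)\le\Lambda .
\]

By (\ref{eq:response}), every campaign has $n(T_0)=\bar s(S_3)+O_D(\eps)$, and $i(T_0)/\eps^2$ lies between two positive constants. The hypotheses of Lemma \ref{lem:surge} therefore hold for large $\Lambda$, and
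\[
\big|\Xi-D\delta\,(W-W^*+c_0/2)\big|\le D\delta c_0/4 .
\]
A campaign with $W=W^*$ has $\Xi\ge\Xi_0$, so its reach is at least $1-\eta/3$. Its cost is at most $(b+c)\eps^8T=o(1)$. This proves (i). A campaign as in (ii) has $\Xi\le-\Xi_0$ by (\ref{eq:gap}), so its reach is at most $\theta+2\eta/3+o(1)$. This proves (ii).

\emph{Step 5: flights.} Consider an optimal campaign on $[0,S_1]$. By (\ref{eq:design}) and (\ref{eq:response}), each of the ratios $n/\bar s$, $\gamma/(\beta\bar s)$, $B/\beta$ and $si/(\eps^2f)$ is $1+O(\eps)$, and $u_1s/(\eps\beta i)=O(\eps)$. Rewriting (\ref{eq:osc}) in the variable $\sigma$, we find that $Z=(y,\bar sV/\eps)$ satisfies the hypotheses of Lemma \ref{lem:rot}. By (\ref{eq:m1}), $V$ changes sign at least $2\sqrt{\theta\Lambda/C_2}-O(1)$ times. This proves (iii).
\end{proof}

\subsection{Direct Recruitment with Fluctuating Interest}

For direct recruitment, the monotonicity assumption in Theorem \ref{thm:upper} cannot be dropped.

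\begin{thm}\label{thm:linear}
For every $\eta\in(0,1/2)$ there is a $c_\eta>0$ with the following property. For all sufficiently large $\Lambda$ there is an instance with $u_{2max}=0$ and contact number at most $\Lambda$ in which $\min J\le-1+2\eta$, while every campaign with at most $c_\eta\Lambda$ peaks has $J\ge-3\eta$. The weight $b$ of this instance depends on $\Lambda$.
\end{thm}
\begin{proof}
Let $\gamma=u_{1max}=1$, and take $R$ and $\Xi_0$ from Lemma \ref{lem:surge} with $\nu=1$. Put
\[
\Gamma=e^{2\Xi_0+2}/\sqrt\eta,\qquad L=100\Gamma^2,\qquad m=\lfloor\Lambda/(3L)\rfloor,\qquad T_0=2Lm,\qquad i_0=m^{-3}.
\]
Split $[0,T_0]$ into $m$ periods of length $2L$. Let $\beta=0$ on the first half of each period and $\beta=2$ on the second half. Let $\beta=R$ on $[T_0,T]$, where $\ln i_0+(R-1)(T-T_0)=-\Xi_0-1$. The contact number is $2Lm+O(\ln m)\le\Lambda$.

For $t\le T_0$ put $\varphi(t)=\exp\int_t^{T_0}(\beta-1)$. On a period with midpoint $\hat t$ it equals $e^{L-|t-\hat t|}\ge1$. Write $\|\cdot\|$ for the norm of $L^2[0,T_0]$, and set $b=\|\varphi\|^2/(\Gamma i_0)^2$.

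Campaigns that cost more than $1$ have $J>0$. Any other campaign has $\int_0^{T_0}\varphi u_1\le\Gamma i_0$. From
\[
\frac{d}{dt}(\varphi i)=\varphi u_1-(1-s)\,\varphi\,(\beta i+u_1)
\]
we get $\varphi i\le(1+\Gamma)i_0$ on $[0,T_0]$, then $1-s=O(m^{-2})$ there, and finally
\[
i(T_0)=i_0+\int_0^{T_0}\varphi u_1\,dt+O(i_0/m).
\]
Also $\int_{T_0}^Tu_1\le\sqrt{(T-T_0)/b}=o(i_0)$. So Lemma \ref{lem:surge} applies, with $\Xi=\ln(i(T_0)/i_0)-\Xi_0-1+o(1)$.

The control equal to $\sqrt{\eta/b}\,\varphi/\|\varphi\|$ on $[0,T_0]$ and to zero afterwards is admissible for large $m$. It costs $\eta$ and has $\int\varphi u_1=e^{2\Xi_0+2}i_0$. Hence $\Xi\ge\Xi_0$ and $J\le-1+2\eta$.

A control with at most $k$ peaks is monotone on all but at most $2k$ periods. Let it be monotone on the period $\mathcal P$. On the middle half of $\mathcal P$ it is then at most $\sqrt{2/L}\,\|u_1\|_{L^2(\mathcal P)}$. Using Cauchy--Schwarz on the outer quarters, we obtain
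\[
\int_{\mathcal P}\varphi u_1\le\big(2e^L\sqrt{2/L}+e^{L/2}\big)\|u_1\|_{L^2(\mathcal P)}\le\frac5{\sqrt L}\,\|\varphi\|_{L^2(\mathcal P)}\|u_1\|_{L^2(\mathcal P)} .
\]
Apply Cauchy--Schwarz to the sum over these periods and to the remaining ones. For $k\le m/(8\Gamma^2)$ and cost at most $1$, this gives
\[
\int_0^{T_0}\varphi u_1\le\big(5/\sqrt L+\sqrt{2k/m}\,\big)\|\varphi\|\,\|u_1\|\le i_0 .
\]
Thus $\Xi\le\ln2-\Xi_0-1+o(1)\le-\Xi_0$, and the reach is at most $2\eta+o(1)$. We can take $c_\eta=1/(32L\Gamma^2)$.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{Worst-Case Loss}

\begin{thm}\label{thm:main}
Fix $\gamma,b,c>0$ and consider instances with contact number at most $\Lambda$. The following hold as $\Lambda\to\infty$, uniformly in $k\ge1$.
\begin{enumerate}[(i)]
\item Over instances with word-of-mouth control alone,
\[
\sup\mathcal L_k=\Big(1-\frac{16k^2}\Lambda\Big)_++o(1).
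\]
\item Over instances with nondecreasing $\beta$ and one prescribed control,
\[
\Big(1-\frac{32k^2}\Lambda\Big)_+-o(1)\le\sup\mathcal L_k\le\Big(1-\frac{\kappa^2k^2}\Lambda\Big)_++o(1),
\]
where $\kappa=4$ for word-of-mouth and $\kappa=3$ for direct recruitment. The lower bound also holds when both controls are available.
\item The largest number of flights of an optimal campaign is $(1/4+o(1))\sqrt\Lambda$ for word-of-mouth alone. For direct recruitment, or both controls, it lies between $(1/4-o(1))\sqrt\Lambda$ and $(1/3+o(1))\sqrt\Lambda$.
\end{enumerate}
\end{thm}
\begin{proof}
The upper bounds are Theorems \ref{thm:flights} and \ref{thm:upper}. The lower bounds in (iii) follow from Theorem \ref{thm:lower}(iii), with $\theta$ near $1$ and $C$ near $16$.

Let $C_0=16$ in (i) and $C_0=32$ in (ii). Fix a small $\eta$ and put $C=C_0(1+\eta)$. For large $\Lambda$, Theorem \ref{thm:lower} holds for all of the finitely many multiples $\theta$ of $\eta$ in $(0,1)$. Suppose that $C_0k^2/\Lambda<1-2\eta$. Then one of these multiples satisfies $Ck^2/\Lambda\le\theta\le C_0k^2/\Lambda+2\eta$. Each superlevel set of a function with at most $k$ peaks is a union of at most $k$ intervals. Parts (i) and (ii) of Theorem \ref{thm:lower} therefore give
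\[
\mathcal L_k\ge1-\theta-2\eta\ge1-C_0k^2/\Lambda-4\eta .
\]
For larger $k$ use $\mathcal L_k\ge0$. Now let $\eta\to0$.
\end{proof}

\subsection{Comparison with Constant and Heuristic Controls and with Other Profiles}

Three observations connect these bounds to the experiments in \cite{kk}.

\begin{enumerate}[(i)]
\item \emph{All three baselines can fail at once.} The baselines in \cite{kk} are no control, constant control, and the heuristic $u_1=u_{1max}s_{nc}$, $u_2=u_{2max}s_{nc}i_{nc}$, where $(s_{nc},i_{nc})$ is the uncontrolled solution. Since $s_{nc}$ is monotone and $s_{nc}i_{nc}\le1/4$, Theorem \ref{thm:lower}(ii) covers all of them. Taking $\theta=\eta$ small and $C>32$, we see that the advantage of optimal control over each can be arbitrarily close to the whole population, even when interest never falls.

\item \emph{Constant or falling interest gives one flight.} Let $\beta$ be continuously differentiable and nonincreasing, and suppose that $p$ has a last zero $t_0$. Along the optimum $dH/dt=\dot\beta\,ip\le0$ on $[t_0,T]$, and $H(T)\ge\beta(T)i(T)p(T)\ge0$. So $H(t_0)\ge0$. But at $t_0$ we have $y=-n\lambda_i<0$ by (\ref{eq:osc}), and so $H(t_0)=-\gamma i\lambda_i<0$. This contradiction shows that $p>0$ throughout. With word-of-mouth alone, Theorem \ref{thm:upper} then gives $\mathcal L_1=0$.

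\item \emph{Exponentially rising interest can already cause pulsing.} Let $\beta(t)=\gamma e^{\gamma i_0t}$. The uncontrolled solution is $(s,i)=(1-i_0,i_0)\,e^{-\gamma i_0t}$. Along it, $p=V/i_0$ and (\ref{eq:osc}) becomes $\ddot p=-\gamma^2i_0(1-i_0)\,p$. Let $b,c\to\infty$ with the other data fixed. The adjoints stay bounded, so by (\ref{eq:controls}) the optimal controls tend uniformly to zero, and $p$ tends to this sinusoid. If direct recruitment is available, $2bu_1$ converges uniformly to its positive part. The limit has evenly spaced flights with period $2\pi/(\gamma\sqrt{i_0(1-i_0)})$.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

We have bounded the loss of campaigns with few peaks in the SIR model of \cite{kk}. For word-of-mouth control the worst case is asymptotically $(1-16k^2/\Lambda)_+$. For nondecreasing interest and a single control, order $\sqrt\Lambda$ peaks always suffice and are sometimes necessary. These are worst-case statements. The hard instances use tuned profiles, small seeds and weak controls, and we do not claim that typical campaigns lose as much.

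We have not determined the exact constants for nondecreasing interest, or the constant for the number of flights with direct recruitment. When both controls are available, our upper bound concerns flights only. Whether order $\sqrt\Lambda$ peaks suffice in that case under nondecreasing interest remains open.

\appendix

\section{Proof for Lemma \ref{lem:shapes} (Wave Shapes)}
\label{app:shapes}

For $\alpha\ge2$ and $z>0$, let $f_{\alpha,z}(\sigma)=\alpha\sech^2(\dist(\sigma,2z\mathbb Z))$. Between its corners $f+(\ln f)''=(1-2/\alpha)f$, and at each corner $(\ln f)'$ jumps up by $4\tanh z$. So this shape is rising if $\alpha>2$, and so is $\alpha\sech^2\sigma$.

The equation $q''+2\sech^2(\sigma)\,q=0$ has the fundamental solutions $q_1=1-\sigma\tanh\sigma$ and $q_2=\tanh\sigma$. By symmetry about $z$, the period matrix of $f_{2,z}$ is
\[
\begin{pmatrix}q_2'&q_2\\q_1'&q_1\end{pmatrix}\begin{pmatrix}q_1&q_2\\q_1'&q_2'\end{pmatrix},\qquad\text{with all entries evaluated at }z.
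\]
Its upper right entry is $2q_2(z)q_2'(z)\ne0$. Since the Wronskian is $1$, its trace is
\begin{equation}
4(1-z\tanh z)\sech^2z-2.\label{eq:trace}
\end{equation}

\emph{Part (a).} Gronwall's inequality shows that a solution of $q''+\alpha\sech^2(\sigma)q=0$ with initial vector $Y$ satisfies $q=O((1+\sigma)|Y|)$ for $\sigma\ge0$. Hence $\ell$ exists, and
\begin{equation}
q'(\sigma)=\ell Y+O(e^{-\sigma}|Y|)\label{eq:tail}
\end{equation}
locally uniformly in $\alpha$. In particular $\ell$ is continuous in $\alpha$. For $\alpha=2$, the explicit solutions give $\ell Y=-q(0)$.

For $\alpha=z=2$ the trace (\ref{eq:trace}) is less than $-2$, so there is a simple eigenvalue less than $-1$. The upper right entry is nonzero, so $(0,1)$ is not an eigenvector. Thus $\ell\Pi\ne0$. Both properties persist for $\alpha$ slightly larger than $2$, and we fix such an $\alpha$.

\emph{Part (b).} For $\lambda>0$, the rescaling $f(\sigma)\mapsto\lambda^2f(\lambda\sigma)$ preserves the product $PI$, the trace and the rising property. The condition $f_1(0)=\alpha$ can therefore be arranged at the end.

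Let $C>32$. For $f_{2,z}$ we have $PI=8z\tanh z$. As $z\tanh z$ increases to $1$, the trace (\ref{eq:trace}) tends to $-2$ from above. So $\vartheta\to\pi$ and $C_1\to32$. Fix $z$ for which the trace lies in $(-2,2)$ and $C_1<C$. Then take $f_{\alpha_1,z}$ with $\alpha_1$ slightly larger than $2$.

For general $C>16$, fix $I\in(0,4)$. Take smooth, positive, even functions of period $1$ and integral $I$ that concentrate at the half-integers. By Gronwall's inequality, solutions with fixed initial data are uniformly Lipschitz on $[0,1]$. They therefore converge to free motion with one kick $q'\mapsto q'-Iq$ at $\sigma=1/2$, and the period matrices converge to
\[
\begin{pmatrix}1&1/2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-I&1\end{pmatrix}\begin{pmatrix}1&1/2\\0&1\end{pmatrix}.
\]
This matrix has trace $2-I$. Taking $I$ close to $4$, and then a sufficiently concentrated function, makes $\vartheta$ close to $\pi$ and $C_1$ close to $16$. \qed

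\section{Proof for Estimate (\ref{eq:response}) (Response to a Campaign)}
\label{app:response}

Write $Y=(q,x)^\top$, $e_1=(1,0)^\top$ and $\mu=h/\eps=\delta\rho^{-m_2}\le\eps^2$. On $[0,S_2]$ the functions $f,\bar s,\beta$ are bounded above and below by positive constants independent of $\delta$ and $D$. There, as long as $|Y|\le1$, equation (\ref{eq:dev}) reads
\begin{equation}
Y'=\mathcal AY+hw\,e_1+O\big(|Y|^2+h|Y|+\eps h\big).\label{eq:lin}
\end{equation}

\emph{The interval $[0,S_1]$.} Its length is $O(1/\eps)$, and $\Phi=O(1)$ by Lemma \ref{lem:rot}. In the variation of constants formula, the forcing $hwe_1$ contributes at most $K_1\mu$ for some constant $K_1$. As long as $|Y|\le2K_1\mu$, the remainder contributes $O(\mu^2/\eps+\eps\mu)=O(\eps\mu)$. By continuity, $|Y|\le2K_1\mu$ on the whole interval for small $\eps$. This is the first claim of (\ref{eq:response}). It also gives
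\begin{equation}
\ell\Pi\,Y(S_1)=\mu\,\big(W+O(\eps)\big).\label{eq:stage1}
\end{equation}

\emph{The interval $[S_1,S_2]$.} Let $Y_j=Y(S_1+4j)$. When $|Y_j|$ is below a fixed small constant, (\ref{eq:lin}) and Gronwall's inequality give
\[
Y_{j+1}=M_2Y_j+O\big(|Y_j|^2+\eps|Y_j|+\eps\mu\big).
\]
Since $\|M_2^j\|=O(\rho^j)$, there is a constant $K_2$ with $|M_2^jY_0|\le K_2\mu\rho^j$. Let $j\le m_2$, and assume that $|Y_l|\le2K_2\mu\rho^l$ for all $l<j$. These bounds are at most $2K_2\delta$, so for small $\delta$ the recursion applies and
\[
|Y_j-M_2^jY_0|=O\Big(\sum_{l<j}\rho^{j-l}\big(\mu^2\rho^{2l}+\eps\mu\rho^l\big)\Big)=O\big(\mu\rho^j(\delta+m_2\eps)\big).
\]
As $m_2\eps\to0$, this closes the induction for small $\delta$ and $\eps$. Because $m_2$ is even, $M_2^{m_2}=\rho^{m_2}\Pi+O(\rho^{-m_2})$. With (\ref{eq:stage1}) and $\mu\rho^{m_2}=\delta$, we get
\begin{equation}
|Y(S_2)|=O(\delta),\qquad \ell\,Y(S_2)=\delta\,\big(W+O(\delta)\big)+o(1).\label{eq:stage2}
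\end{equation}

\emph{The interval $[S_2,S_3]$.} Shift $\sigma$ so that this interval is $[0,D]$. Let $\hat q$ solve $\hat q''=-f_3(e^{\hat q}-1)$ with initial vector $Y(S_2)$. As long as $|\hat q|\le1+\sigma$, we have $|\hat q''|=O(e^{-\sigma}|\hat q|)$. Gronwall's inequality, applied to $|\hat q|/(1+\sigma)$, then gives $\hat q=O(\delta(1+\sigma))$. For small $\delta$ this bound therefore holds for all $\sigma\ge0$. It follows that
\[
f_3\,|e^{\hat q}-1-\hat q|=O\big(\delta^2(1+\sigma)^2e^{-\sigma}\big),
\]
and the right side has integral $O(\delta^2)$. By Gronwall's inequality again, $\hat q$ differs by $O(\delta^2(1+\sigma))$ from the solution of $q''+f_3q=0$ with the same initial vector. Integrating (\ref{eq:tail}) now gives
\[
\hat q(D)=D\,\ell\,Y(S_2)+O(\delta+D\delta^2).
\]
Finally, fix $\delta$ and $D$. On $[0,D]$ and on bounded sets, the vector field in (\ref{eq:dev}) differs by $O_D(\eps)$ from that of $(\hat q,\hat q')$. Hence $Y(S_3)=(\hat q(D),\hat q'(D))^\top+o(1)$. Together with (\ref{eq:stage2}), this proves the other two claims of (\ref{eq:response}). \qed

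\begin{thebibliography}{14}

\bibitem{kk} K.~Kandhway, J.~Kuri, How to Run a Campaign: Optimal Control of SIS and SIR Information Epidemics, Applied Mathematics and Computation 231 (2014) 79--92; arXiv:1401.6702.

\bibitem{kk2} K.~Kandhway, J.~Kuri, Optimal Resource Allocation Over Time and Degree Classes for Maximizing Information Dissemination in Social Networks, arXiv:1601.06059 (2016).

\bibitem{ketcheson} D.~I. Ketcheson, Optimal Control of an SIR Epidemic Through Finite-Time Non-Pharmaceutical Intervention, arXiv:2004.08848 (2020).

\bibitem{park} Y.~Park, J.~Jang, Y.~Kim, Vaccination in Minimum Time with Rates Depending on the State: a Criterion for a Single Switch, arXiv:2610.23095 (2026).

\bibitem{eshghi} S.~Eshghi, V.~M. Preciado, S.~Sarkar, S.~S. Venkatesh, Q.~Zhao, R.~D'Souza, A.~Swami, Spread, then Target, and Advertise in Waves: Optimal Budget Allocation Across Advertising Channels, arXiv:1702.03432 (2017).

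\bibitem{feinberg} F.~M. Feinberg, Pulsing Policies for Aggregate Advertising Models, Marketing Science 11 (1992) 221--234.

\bibitem{feichtinger} G.~Feichtinger, A.~Novak, Optimal Pulsing in an Advertising Diffusion Model, Optimal Control Applications and Methods 15 (1994) 267--276.

\bibitem{chikina} M.~Chikina, W.~Pegden, Failure of Monotonicity in Epidemic Models, arXiv:2004.15018 (2020).

\bibitem{hartman} P.~Hartman, Ordinary Differential Equations, Wiley, New York, 1964.

\bibitem{magnus} W.~Magnus, S.~Winkler, Hill's Equation, Interscience, New York, 1966.

\bibitem{pollicott} M.~Pollicott, H.~Wang, H.~Weiss, Extracting the Time-Dependent Transmission Rate from Infection Data via Solution of an Inverse ODE Problem, Journal of Biological Dynamics 6 (2012) 509--523.

\bibitem{km} W.~O. Kermack, A.~G. McKendrick, A Contribution to the Mathematical Theory of Epidemics, Proceedings of the Royal Society A 115 (1927) 700--721.

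\bibitem{schwartz} I.~B. Schwartz, H.~L. Smith, Infinite Subharmonic Bifurcation in an SEIR Epidemic Model, Journal of Mathematical Biology 18 (1983) 233--253.

\bibitem{cesari} L.~Cesari, Optimization: Theory and Applications, Springer, New York, 1983.

\end{thebibliography}

\end{document}
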